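\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\U}{\mathrm{U}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Q}{\mathbf{Q}_{\scriptscriptstyle\pm}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}_n}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\hH}{\widehat{\mathbf{H}}_n}
\newcommand{\hPsi}{\widehat{\Psi}_n}
\newcommand{\hP}{\widehat{\mathrm{P}}_n}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}

\title[Sharp smoothing conditions for center-outward quantiles]
{Sharp Smoothing Conditions for Center-Outward Quantiles and Their Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
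Empirical center-outward quantiles are defined by a discrete matching, and have to be smoothed before they can be differentiated. Beirlant, Buitendag, del Barrio and Hallin (2019) proposed a log-sum-exp smoothing with parameter $\xi_n$. They proved its locally uniform consistency when $\xi_n/\log n\to\infty$ and the density is locally bounded away from zero and infinity. We find the exact conditions on $\xi_n$, in every dimension $d\ge2$, for this and for two stronger modes of convergence. For every nondegenerate distribution, the estimator is consistent if and only if $\xi_n\to\infty$. For every absolutely continuous distribution, it is consistent together with its Jacobian matrix, in measure, if and only if $\xi_n\to\infty$ and $\xi_n=o(n^{2/d})$. This is also equivalent to convergence in total variation of the distribution that it generates. For a positive, locally H\"older density, it converges locally in $C^1$ away from the origin if and only if $\xi_n\to\infty$ and $\xi_n=o((n/\log n)^{2/d})$. No moment assumption is made, and $\xi_n$ may depend on the data.
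\end{abstract}

\maketitle

\section{Introduction}

A quantile function locates the quantile regions of a distribution, and its derivative describes how probability is spread inside them. In dimension $d\ge 2$, measure transportation provides a quantile function that plays both roles: the \emph{center-outward quantile function} of Chernozhukov et al.~(2017) and Hallin et al.~(2021). Its empirical version, however, is a matching between two finite sets, and has no derivative.

Beirlant et al.~(2019) introduced an explicit smooth approximation of that matching, and used its Jacobian determinant to compute volume-based measures of risk. Their main theorem establishes the consistency of the approximation, but does not cover the Jacobian. In this paper we determine exactly how much smoothing makes the approximation consistent, and how much makes its Jacobian consistent.

\subsection{Center-outward quantile functions and grids}\label{sec:setting}

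Throughout, $d\ge2$, $\B$ is the open unit ball, $B_r(x)$ is the closed ball with center $x$ and radius $r$, and $B_r:=B_r(0)$. The Lebesgue measure of a set $A$ is $\Leb(A)$ or $|A|$. The spherical uniform distribution $\U$ has density $g(u)=c_d\|u\|^{1-d}$ on $\B$.

Let $\PP$ be a probability measure on $\R^d$. By McCann (1995), there is a unique convex function $\Psi:\B\to\R$ with $\Psi(0)=0$ whose gradient $\Q:=\nabla\Psi$ pushes $\U$ forward to $\PP$. Moreover, $(\mathrm{Id},\Q)\sharp\U$ is the only coupling of $\U$ and $\PP$ with cyclically monotone support. The center-outward quantile function $\Q$ is defined and continuous on the set $\mathcal D\subset\B$ where $\Psi$ is differentiable, which has full measure.

The distributional Hessian $D^2\Theta$ of a convex function $\Theta$ is a measure with positive semidefinite values. Write $\nabla^2\Theta$ for the density of its absolutely continuous part. By Alexandrov's theorem (Villani 2009, Theorem~14.25), for almost every $z$,
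\begin{equation}\label{alex}
\partial\Theta(z+v)\subset\nabla\Theta(z)+\nabla^2\Theta(z)v+B_{o(\|v\|)}\qquad\text{as }v\to0 .
\end{equation}
Thus $\HH:=\nabla^2\Psi$ is the Jacobian matrix of $\Q$. If $\PP$ has a density $f$, then (McCann 1997, Theorem~4.4)
\begin{equation}\label{MA}
f(\Q(u))\det\HH(u)=g(u)\qquad\text{for almost every }u\in\B .
\end{equation}
Let $\mathcal P_d$ be the class of distributions whose density is bounded away from zero and infinity on every ball. Figalli (2018, Theorem~1.1) proved that, for $\PP\in\mathcal P_d$, the map $\Q$ is a homeomorphism from $\B\setminus\{0\}$ onto its image. He also proved that, if $f$ is in addition locally H\"older, it is a $C^1$ diffeomorphism there and \eqref{MA} holds at every $u\neq0$.

Let $X_1,X_2,\dots$ be i.i.d.\ with distribution $\PP$, and let $\PP_n$ be the empirical measure of the first $n$ of them. The sample is to be matched with a grid of $n$ points of $B_1$, whose empirical measure we denote by $\U_n$. We call the grids \emph{regular} if, for each $n$, the gridpoints are independent (possibly deterministic), and $\E\U_n$ and $\U$ can be coupled in such a way that no mass moves by more than $Cn^{-1/d}$. An i.i.d.\ sample from $\U$ is regular. So is the grid of Beirlant et al.~(2019), which has radii $i/(n+1)$ and independent uniform directions: for that grid, mass need only move by $1/n$. By Hoeffding's inequality, regular grids satisfy $\U_n\to\U$ weakly, almost surely.

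\subsection{Smoothing and consistency}

The estimator $\hQ$ of Beirlant et al.~(2019), recalled in Section~\ref{sec:cons}, depends on a parameter $\xi_n$. Larger values mean less smoothing. Their Theorem~2.2 states that $\hQ\to\Q$ almost surely, uniformly on compact subsets of $\B\setminus\{0\}$, if $\PP\in\mathcal P_d$ and $\xi_n/\log n\to\infty$. For regular grids and sequences $\xi_n$ bounded away from zero, we replace this with three necessary and sufficient conditions.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\hline
Theorem & Distribution & Convergence & Condition\\
\hline
\ref{thm:C0} & nondegenerate & of $\hQ$, on compacts of $\mathcal D$ & $1\ll\xi_n$\\
\ref{thm:TV} & any density & of $\hQ$ and $\nabla\hQ$, in measure & $1\ll\xi_n\ll n^{2/d}$\\
\ref{thm:C1} & positive H\"older density & of both, locally uniformly & $1\ll\xi_n\ll (n/\log n)^{2/d}$\\
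\hline
\end{tabular}
\end{center}

\noindent In terms of $h_n=\xi_n^{-1/2}$, the second condition reads $h_n\to0$ and $nh_n^d\to\infty$. This is Devroye's (1983) condition for the $L^1$ consistency of kernel density estimators. Like his theorem, ours holds for every density.

Much has been learned about empirical transports since 2019. Segers (2022) proved graphical and uniform consistency under very general conditions. Under regularity assumptions, rates were obtained for maps by Ghosal and Sen (2022) and Manole et al.~(2024), and for potentials by Gonz\'alez-Sanz et al.~(2026). Entropic maps (Pooladian and Niles-Weed 2021; Bercu et al.\ 2023) have the same form as $\hQ$, with weights obtained from a different optimization problem. These results concern potentials and maps. We know of no earlier consistency theorem for the Jacobian of $\hQ$.

At the level of Jacobians, the closest results are analytic. De Philippis and Figalli (2013b) proved strong Sobolev convergence of transport maps when the densities converge in $L^1$ and are bounded above and below, which excludes empirical measures. We borrow their idea that concavity of the determinant turns weak convergence of Hessians into strong convergence. Lindsey and Rubinstein (2017) use a related argument for a numerical scheme. Regularity estimates above the discretization scale are due to Goldman et al.~(2021) and Jabin and Mellet (2023). Section~\ref{sec:C1} is in the same spirit, and follows the iteration of Caffarelli (1990).

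\subsection{Outline of the paper}

Section~\ref{sec:cons} defines the estimator and characterizes its consistency. Section~\ref{sec:TV} treats the Jacobian for arbitrary densities, and Section~\ref{sec:C1} its uniform convergence. Section~\ref{sec:vol} gives the consequences for quantile regions, and Section~\ref{sec:concl} concludes.

\section{Consistency of the smooth approximation}\label{sec:cons}

\subsection{The estimator}

Label the gridpoints $u_1,\dots,u_n$ so that $\sum_i\|X_i-u_i\|^2$ is minimal. The pairs $(u_i,X_i)$ are then cyclically monotone. Hence there are constants $\lambda_i$ such that the functions $\psi_i(u):=\langle u,X_i\rangle-\lambda_i$ and $\Psi_n:=\max_i\psi_i$ satisfy
\[
\psi_i(u_i)=\Psi_n(u_i)\quad(i=1,\dots,n),\qquad \Psi_n(0)=0 .
\]
Any such constants may be used, including those given by the linear program of Beirlant et al.~(2019). Note that $X_i\in\partial\Psi_n(u_i)$. Put $\pi_n:=n^{-1}\sum_i\delta_{(u_i,X_i)}$ and
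\[
\hPsi(u):=\frac1{\xi_n}\log\Big(\frac1n\sum_{i=1}^ne^{\xi_n\psi_i(u)}\Big),\qquad
w_i(u):=\frac{e^{\xi_n\psi_i(u)}}{\sum_je^{\xi_n\psi_j(u)}} .
\]
The estimator and its Jacobian matrix are
\begin{equation}\label{est}
\hQ:=\nabla\hPsi=\sum_{i=1}^nw_iX_i,\qquad
\hH:=\nabla\hQ=\xi_n\sum_{i=1}^nw_i\,(X_i-\hQ)(X_i-\hQ)^{\top}.
\end{equation}
The potential $\hPsi$ differs from that of Beirlant et al.~(2019) by the constant $\xi_n^{-1}\log n$, so $\hQ$ is exactly their estimator.

We always assume that $\inf_n\xi_n>0$. In each theorem below, the exceptional null set depends neither on the sequence $(\xi_n)$ nor on the constants $\lambda_i$. Both may therefore be chosen from the data.

\subsection{A necessary and sufficient condition}

The following stability property is known; see del Barrio and Loubes (2019) and Segers (2022). We include a short proof of the version we need.

\begin{proposition}\label{prop:stab}
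Let $\Phi_n:\R^d\to\R$ be convex, and let $\sigma_n$ be probability measures concentrated on the graph of $\partial\Phi_n$ whose marginals converge weakly to $\U$ and $\PP$. Then $\sigma_n\to(\mathrm{Id},\Q)\sharp\U$ weakly, and $\Phi_n-\Phi_n(0)\to\Psi$ locally uniformly on $\B$.
\end{proposition}

\noindent\textbf{Proof.} The sequence $\sigma_n$ is tight, and its limit points have cyclically monotone support (McCann 1995, Lemma~9). This gives the first claim.

Fix $r<1$ and put $\delta=(1-r)/4$. There are $c,M>0$ such that, for large $n$, the first marginal gives mass at least $c$ to every ball of radius $\delta$ in $\B$, while the second gives mass less than $c$ to the complement of $B_M$. Let $\|u\|\le r$ and $0\ne x\in\partial\Phi_n(u)$. We can then find $v\in B_\delta(u+2\delta x/\|x\|)$ and $y\in\partial\Phi_n(v)\cap B_M$. By monotonicity,
\[
\delta\|x\|\le\langle x,v-u\rangle\le\langle y,v-u\rangle\le3\delta M .
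\]
So the $\Phi_n$ are locally equi-Lipschitz on $\B$. If $\Phi$ is a limit point of $\Phi_n-\Phi_n(0)$, the first claim gives $\Q(u)\in\partial\Phi(u)$ for almost every $u$. Hence $\Phi=\Psi$. \qed\medskip

We repeatedly use a consequence of Theorem~24.5 in Rockafellar (1970): if finite convex functions $\Phi_n$ converge to $\Phi$ on an open convex set, then, for every compact subset $S$,
\begin{equation}\label{usc}
\partial\Phi_n(S)\text{ is eventually contained in any neighbourhood of }\partial\Phi(S).
\end{equation}
In particular, if $v_n\to u$, $x_n\in\partial\Phi_n(v_n)$ and $\Phi$ is differentiable at $u$, then $x_n\to\nabla\Phi(u)$.

\begin{theorem}\label{thm:C0}
Let $\PP$ be any distribution other than a point mass, and assume that $\U_n\to\U$ weakly, almost surely. With probability one, the following hold.
\begin{enumerate}
\item[(i)] If $\xi_n\to\infty$, then $\hPsi\to\Psi$ locally uniformly on $\B$, and $\hQ\to\Q$ uniformly on every compact subset of $\mathcal D$.
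\item[(ii)] Conversely, if $\hQ\to\Q$ in measure on $\B$, then $\xi_n\to\infty$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} We work on the event where $\U_n\to\U$ and $\PP_n\to\PP$ weakly. Proposition~\ref{prop:stab} applies to $\Psi_n$ and $\pi_n$. We have $\hPsi=\Psi_n+\xi_n^{-1}\log Z_n$, where
\[
Z_n(u):=\int\exp\big(-\xi_n[\Psi_n(u)-\Psi_n(v)-\langle x,u-v\rangle]\big)\,d\pi_n(v,x),
\]
and the bracket is nonnegative on the support of $\pi_n$.

\emph{(i)} Let $\|u\|\le r<1$ and $0<\rho<(1-r)/2$. When $\|v-u\|\le\rho$, the bracket is at most $2L\rho$, where $L$ is a common Lipschitz constant of the $\Psi_n$ on $B_{(1+r)/2}$. For large $n$, these $v$ have mass at least $c_\rho>0$, uniformly in $u$. Hence
\[
0\le\Psi_n(u)-\hPsi(u)\le2L\rho+\xi_n^{-1}\log(1/c_\rho).
\]
Let $n\to\infty$ and then $\rho\to0$. This gives $\hPsi\to\Psi$, and the gradients converge by \eqref{usc}.

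\emph{(ii)} Suppose that $\xi_n\to\xi\in(0,\infty)$ along a subsequence. Put $\Gamma(u,v):=\Psi(u)-\Psi(v)-\langle\Q(v),u-v\rangle\ge0$. By Proposition~\ref{prop:stab},
\[
Z_n(u)\to Z(u):=\int e^{-\xi\Gamma(u,v)}\,d\U(v)>0,\qquad u\in\B .
\]
Thus $\hPsi\to\Psi+\xi^{-1}\log Z$. The limit is convex, and its gradient equals $\Q$ almost everywhere by assumption. Therefore $Z$ is a constant $c>0$.

If $\Psi(v_k)\to\infty$ for some sequence $v_k\in\B$, then $Z(v_k)\to0$ by dominated convergence. So $\Psi$ is bounded. Its variation along any chord of $\B$ is at most twice its oscillation, and hence $\Q\in L^1(\B,\Leb)$. Since $\Q$ is bounded near the origin and $g$ is bounded away from the origin, also $\Q\in L^1(\U)$.

The right-hand side of the identity $ce^{\xi\Psi(u)}=\int e^{\xi(\Psi(v)+\langle\Q(v),u-v\rangle)}d\U(v)$ is a Laplace transform that is finite on $\B$. Differentiating it gives
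\[
\Q(u)=c^{-1}\int\Q(v)\,e^{-\xi\Gamma(u,v)}\,d\U(v).
\]
It follows that $\Q$ is bounded, and so $\Gamma\le C$ for some $C$. Choose $e\in\R^d$ such that $\langle e,X_1\rangle$ is not almost surely constant, and let $b<\infty$ be its essential supremum. For all $u\in\B$,
\[
b-\langle e,\Q(u)\rangle\ge c^{-1}e^{-\xi C}\,\E\big[b-\langle e,X_1\rangle\big]>0 .
\]
As $\Q\sharp\U=\PP$, this contradicts the definition of $b$. \qed\medskip

For $\PP\in\mathcal P_d$ we have $\mathcal D\supset\B\setminus\{0\}$, so part~(i) contains the consistency statement of Beirlant et al.~(2019). By Theorem~1.3 in the preprint of Wang and Li (2027), even $\mathcal D=\B$ in that case; we shall not need this.

\section{Jacobians and total variation for arbitrary densities}\label{sec:TV}

From now on, $\PP$ has a density $f$ and the grids are regular. We write
\[
h_n:=\xi_n^{-1/2},\qquad \ell_n:=(\log n/n)^{1/d}.
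\]

\subsection{The sample and the grid at small scales}

For a measure $m$, let $m^{x,h}(A):=h^{-d}m(x+hA)$ and $m(\varphi):=\int\varphi\,dm$. The next proposition collects all the probabilistic estimates we need. It applies to $\PP_n$ and to $\U_n$. For i.i.d.\ points, part~(i) goes back to Devroye (1983) and Devroye and Penrod (1984).

\begin{proposition}\label{prop:equi}
Let $m$ be a probability measure with density $p$. Let $m_n$ be the empirical measure of $n$ independent points, and assume that $\E m_n$ and $m$ can be coupled so that no mass moves by more than $Cn^{-1/d}$. With probability one, the following hold.
\begin{enumerate}
\item[(i)] For every integrable Borel function $\varphi$ and every sequence $h_n\to0$ with $nh_n^d\to\infty$,
\[
\int\big|m_n^{x,h_n}(\varphi)-p(x)\Leb(\varphi)\big|\,dx\to0 .
\]
\item[(ii)] Let $p$ be bounded near a compact set $K$. For large $n$, every Lipschitz function $\varphi$ supported in a ball of radius $r\ge\ell_n$ contained in $K$ satisfies
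\[
|m_n(\varphi)-m(\varphi)|\le C_K\,\Lip(\varphi)\,r^{d+1}(\ell_n/r)^{1/2}.
\]
\item[(iii)] Let the points be i.i.d.\ with law $m$, and let $p$ be bounded on a ball $B$. There is $c>0$ such that, for large $n$, $B$ contains a ball of radius $c\ell_n$ with $m_n$-measure zero.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} \emph{(i)} Denote the integral by $e_n(h_n)$. It is a seminorm in $\varphi$, bounded by $2\|\varphi\|_1$. It therefore suffices to treat each $\varphi$ in a countable subset of $C_c^1$ that is dense in $L^1$.

Changing one point changes $e_n(h)$ by at most $2\|\varphi\|_1/n$. Also, $|e_n(h)-e_n(h')|\le C_\varphi|\log(h/h')|$. McDiarmid's inequality, a union bound over $h\in\{1/n,2/n,\dots,1\}$ and the Borel--Cantelli lemma give
\[
\sup_{n^{-1/d}\le h\le1}|e_n(h)-\E e_n(h)|\to0\quad\text{almost surely.}
\]
It remains to show that $\E e_n(h_n)\to0$ for deterministic $h_n$. The $L^1(dx)$ distance between $\E m_n^{x,h_n}(\varphi)$ and $m^{x,h_n}(\varphi)$ is at most $C\|\nabla\varphi\|_1n^{-1/d}/h_n$, and the latter function tends to $p\,\Leb(\varphi)$ in $L^1$. Next,
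\[
\int\operatorname{Var}\big(m_n^{x,h_n}(\varphi)\big)\,dx\le\|\varphi\|_2^2/(nh_n^d)\to0 .
\]
By the Cauchy--Schwarz inequality, this controls the fluctuations on any fixed ball $B_R$. Those outside $B_R$ contribute at most $2\|\varphi\|_1\E m_n(\R^d\setminus B_{R-1})$ for large $n$, which is uniformly small for large $R$.

\emph{(ii)} Countably many $K$ suffice. Let $S$ be a dyadic cube meeting $K$, with side $s\in[\ell_n/2,s_0]$, where $s_0$ is small and fixed. Then $|\E m_n(S)-m(S)|\le Cn^{-1/d}s^{d-1}$. By Bernstein's inequality, $|m_n(S)-\E m_n(S)|\le C(s\ell_n)^{d/2}$ with probability at least $1-n^{-3}$. There are $O(n)$ such cubes, and $d\ge2$. So, almost surely for large $n$, all of them satisfy
\[
|m_n(S)-m(S)|\le C\ell_ns^{d-1}.
\]
Approximating $\varphi$ by a constant on each cube of side $s\le r$ gives the bound $C\Lip(\varphi)r^d(s+r\ell_n/s)$. Take $s$ between $\frac12\sqrt{r\ell_n}$ and $\sqrt{r\ell_n}$.

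\emph{(iii)} Countably many $B$ suffice. For small $c$, the ball $B$ contains at least $n/\log n$ disjoint balls of radius $c\ell_n$, each of probability at most $(\log n)/(4n)$. Each is empty with probability at least $n^{-1/2}$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). So the probability that none is empty is at most $(1-n^{-1/2})^{n/\log n}$, which is summable. \qed\medskip

For the rest of the paper, we fix a realization for which the conclusions of Theorem~\ref{thm:C0} and Proposition~\ref{prop:equi} hold, $\PP_n\to\PP$ and $\U_n\to\U$ weakly, and $X_1,\dots,X_{d+1}$ are affinely independent.

\subsection{Rescaled potentials}

Let $q_n(u)$ be a measurable selection from $\partial\Psi_n(u)$. Define
\begin{align*}
\Theta_{n,u}(z)&:=h_n^{-2}\big[\Psi_n(u+h_nz)-\Psi_n(u)-h_n\langle q_n(u),z\rangle\big],\\
\widehat\Theta_{n,u}(z)&:=h_n^{-2}\big[\hPsi(u+h_nz)-\hPsi(u)-h_n\langle\hQ(u),z\rangle\big].
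\end{align*}
The second function is a cumulant generating function:
\begin{equation}\label{cgf}
\widehat\Theta_{n,u}(z)=\log\int e^{\langle z,y\rangle}d\gamma_{n,u}(y),\qquad
\gamma_{n,u}:=\sum_{i=1}^nw_i(u)\,\delta_{(X_i-\hQ(u))/h_n}.
\end{equation}

Both functions are convex, nonnegative, and zero at the origin. Any such $\Theta$ satisfies
\begin{equation}\label{lap}
\sup_{B_R}\Theta\le C_dR^{2-d}\,\Delta\Theta(B_{2R}).
\end{equation}
Indeed, the mean $a(r)$ of $\Theta$ over the sphere of radius $r$ is convex and $a(0)=0$. So $a(r)\le ra'(r+)=c_dr^{2-d}\Delta\Theta(B_r)$, and the Poisson formula gives $\Theta\le C_da(2R)$ on $B_R$.

Fix a countable family $\mathcal K$ of smooth, compactly supported probability densities that determines vague convergence. For functions $\Theta_n$ of the above type,
\begin{equation}\label{quad}
\int\kappa\,dD^2\Theta_n\to A\ \text{ for all }\kappa\in\mathcal K
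\quad\Longrightarrow\quad
\Theta_n\to\tfrac12\langle A\,\cdot,\cdot\rangle\ \text{ locally uniformly.}
\end{equation}
To see this, note that the sequence is locally bounded by \eqref{lap}. Every limit point has Hessian $A$ and attains its minimum $0$ at the origin.

The next proposition reduces the convergence of $\hH$ to that of the rescaled potentials.

\begin{proposition}\label{prop:laplace}
Let $v_n\in\B$ and $\nu_n:=\PP_n^{q_n(v_n),h_n}$. Suppose that, along a subsequence, $\Theta_{n,v_n}\to\frac12\langle A\,\cdot,\cdot\rangle$ locally uniformly with $A$ positive definite, $\nu_n\to c\,\Leb$ vaguely with $c>0$, and $\nu_n(B_R)\le CR^d$ for all $R\ge1$. Then $\hH(v_n)\to A$ along that subsequence.
\end{proposition}

\noindent\textbf{Proof.} Put $\Theta_n=\Theta_{n,v_n}$, $z_i=(u_i-v_n)/h_n$ and $y_i=(X_i-q_n(v_n))/h_n$. Then $y_i\in\partial\Theta_n(z_i)$, so that
\[
\xi_n\big(\psi_i(v_n)-\Psi_n(v_n)\big)=\Theta_n(z_i)-\langle y_i,z_i\rangle=-\Theta_n^*(y_i),
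\]
where $\Theta_n^*$ is the convex conjugate. By \eqref{est}, $\hH(v_n)$ is the covariance matrix of the probability measure proportional to $e^{-\Theta_n^*}\nu_n$.

For bounded $y$, the maximizers defining $\Theta_n^*(y)$ stay bounded, by convexity. Hence $\Theta_n^*\to\frac12\langle A^{-1}\cdot,\cdot\rangle$ locally uniformly. Moreover, $\Theta_n^*(y)\ge\|y\|-\sup_{B_1}\Theta_n$. Together with the growth bound on $\nu_n$, this shows that all moments of $e^{-\Theta_n^*}\nu_n$ converge to those of $ce^{-\langle A^{-1}y,y\rangle/2}dy$. \qed\medskip

Counting matched points only gives a lower bound on determinants. The next proposition shows that this is enough, even when $D^2\Psi$ has a singular part.

\begin{proposition}\label{prop:det}
Let $A_n$ be locally integrable fields of positive semidefinite matrices such that $A_n\Leb\to D^2\Psi$ vaguely on $\B$. If $(\det\HH-\det A_n)_+\to0$ in measure, then $A_n\to\HH$ in measure.
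\end{proposition}

\noindent\textbf{Proof.} By \eqref{MA} and Lusin's theorem, there is a compact set $K\subset\B$, with $|\B\setminus K|$ as small as we like, on which $\HH$ is continuous and positive definite and which is null for the singular part of $D^2\Psi$. Extend $\HH^{-1}|_K$ to a continuous positive semidefinite field, and multiply it by cutoff functions decreasing to $1_K$. With $M_n:=\HH^{-1/2}A_n\HH^{-1/2}$, vague convergence then gives
\[
\limsup_n\int_K\tr M_n\le\int_K\tr(\HH^{-1}\,dD^2\Psi)=d\,|K| .
\]
By assumption, $b_n:=\min\{1,(\det M_n)^{1/d}\}\to1$ in $L^1(K)$. The arithmetic-geometric mean inequality gives $\tr M_n\ge d\,b_n$. Hence $\tr M_n\to d$ in $L^1(K)$. The identity is the only positive semidefinite matrix with trace $d$ and determinant at least one. By compactness, $M_n\to I$ in measure on $K$. \qed\medskip

The vague convergence required here holds whenever $A_n$ is the Hessian of a smooth convex function that converges to $\Psi$, up to an additive constant.

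\subsection{The equivalence theorem}

Let $\hP:=\hQ\sharp\U$ be the distribution whose center-outward quantile function is $\hQ$, and let $J_n:=\det\hH$.

\begin{theorem}\label{thm:TV}
Let $\PP$ be any absolutely continuous distribution, and let the grids be regular. With probability one, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\xi_n\to\infty$ and $\xi_n=o(n^{2/d})$;
\item[(ii)] $\hQ\to\Q$ and $\hH\to\HH$ in measure on $\B$;
\item[(iii)] $\sup_A|\hP(A)-\PP(A)|\to0$, the supremum being over all Borel sets.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} The data being fixed, $\Pr$ and $\E$ refer in this proof to auxiliary random variables, among them $V\sim\U$. Call a sequence of random vectors $Y_n$ \emph{diffuse} if
\[
\lim_{\delta\to0}\ \limsup_n\ \sup_{|N|\le\delta}\Pr(Y_n\in N)=0 .
\]
This holds if their laws converge to $\PP$ in total variation. By Lusin's theorem, applied to $f$,
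\begin{equation}\label{lusin}
Y_n\text{ diffuse, }\ Y_n\to\Q(V)\text{ in probability}
\ \Longrightarrow\
f(Y_n)\to f(\Q(V))\text{ in probability.}
\end{equation}

\smallskip
\emph{(i) implies (ii).} Here $h_n\to0$ and $nh_n^d\to\infty$. By Theorem~\ref{thm:C0}, we only need to show that $\hH(V)\to\HH(V)$ in probability. We are therefore free to pass to subsequences.

\emph{Step 1: a typical matched pair.} Let $I_n$ be uniform on $\{1,\dots,n\}$, and let $\zeta_n$ be independent of it and Lebesgue-uniform on $B_1$. Put
\[
V_n:=u_{I_n}+h_n\zeta_n,\qquad Y_n:=X_{I_n}+h_n\zeta_n .
\]
By Proposition~\ref{prop:equi}(i) with $\varphi=1_{B_1}/|B_1|$, their laws converge in total variation to $\U$ and $\PP$. Using maximal couplings, we realize all these variables on one space so that $\Pr(V_n\ne V)\to0$. Since $X_{I_n}\in\partial\Psi_n(u_{I_n})$, we get $Y_n\to\Q(V)$ in probability from \eqref{usc}. Apply \eqref{lusin} and Proposition~\ref{prop:equi}(i) for countably many test functions, and pass to a subsequence. Then, almost surely, $V_n=V$ for large $n$, and
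\begin{equation}\label{local}
\U_n^{V,h_n}\to g(V)\Leb,\qquad \PP_n^{Y_n,h_n}\to f(\Q(V))\Leb\qquad\text{vaguely.}
\end{equation}
Define
\[
T_n:=\sup_{0<r<(1-\|V\|)/2}r^{-d}\Delta\Psi_n(B_r(V))+\sup_{r>0}r^{-d}\,\PP_n(B_r(Y_n)).
\]
The measures $\Delta\Psi_n$ have bounded mass on compact subsets of $\B$, and $Y_n$ is diffuse. The Hardy--Littlewood maximal inequality therefore gives
\begin{equation}\label{tight}
\lim_{M\to\infty}\limsup_n\Pr(T_n>M)=0 .
\end{equation}

\emph{Step 2: a lower bound on determinants.} Fix an outcome, with $V=u$, at which \eqref{MA} and the almost sure statements of Step~1 hold. Consider a subsequence along which $T_n\le M$. By \eqref{lap}, the functions $\Theta_{n,u}$ are locally bounded, hence locally equi-Lipschitz. Since $(X_{I_n}-q_n(u))/h_n\in\partial\Theta_{n,u}(B_1)$, it follows that $\|Y_n-q_n(u)\|=O(h_n)$. Lebesgue measure is translation invariant, so \eqref{local} and the bound on $T_n$ give
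\begin{equation}\label{local2}
\nu_n:=\PP_n^{q_n(u),h_n}\to f(\Q(u))\Leb\ \text{ vaguely},\qquad \nu_n(B_R)\le CR^d\quad(R\ge1).
\end{equation}

Pass to a further subsequence along which $\Theta_{n,u}$ converges to some $\Theta$. Let $S$ be a closed ball and $N$ a compact neighbourhood of $\partial\Theta(S)$. By \eqref{usc}, for large $n$, the rescaled gridpoints in $S$ are matched with rescaled observations in $N$. That is, $\U_n^{u,h_n}(S)\le\nu_n(N)$. Letting $n\to\infty$ and then shrinking $N$, we obtain
\[
g(u)\,|S|\le f(\Q(u))\,|\partial\Theta(S)| .
\]
Now shrink $S$ to a point where \eqref{alex} holds. With \eqref{MA}, this gives $\det\nabla^2\Theta\ge\det\HH(u)$ almost everywhere. The function $\det^{1/d}$ is concave and increasing on positive semidefinite matrices. Hence $\det\int\kappa\,dD^2\Theta\ge\det\HH(u)$ for every $\kappa\in\mathcal K$.

Put $A_n^\kappa(u):=\int\kappa\,dD^2\Theta_{n,u}$. We have shown that, for every $M$,
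\[
1_{\{T_n\le M\}}\big(\det\HH(V)-\det A_n^\kappa(V)\big)_+\to0\quad\text{almost surely.}
\]
By \eqref{tight}, $(\det\HH-\det A_n^\kappa)_+\to0$ in measure.

\emph{Step 3: conclusion.} The field $A_n^\kappa$ is the Hessian of the smooth convex function $u\mapsto\int\kappa(z)\Psi_n(u+h_nz)\,dz$, which converges to $\Psi$. By Proposition~\ref{prop:det}, $A_n^\kappa\to\HH$ in measure. Along a further subsequence, the convergence holds almost everywhere for all $\kappa\in\mathcal K$. By \eqref{quad}, $\Theta_{n,V}\to\frac12\langle\HH(V)\,\cdot,\cdot\rangle$ almost surely. Proposition~\ref{prop:laplace} and \eqref{local2} now give
\[
1_{\{T_n\le M\}}\|\hH(V)-\HH(V)\|\to0\quad\text{almost surely,}
\]
and (ii) follows from \eqref{tight}.

\smallskip
\emph{(ii) is equivalent to (iii).} For $n>d$, the matrix $\hH$ is positive definite, so $\hQ$ is a diffeomorphism onto its image. Thus $\hP$ has a density $\hat f_n$ with $\hat f_n(\hQ)J_n=g$ on $\B$. Put $R_n:=f(\hQ)J_n/g$. Then $\E R_n(V)\le1$ and
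\[
\sup_A|\hP(A)-\PP(A)|=\int(\hat f_n-f)_+=\E\big(1-R_n(V)\big)_+ .
\]
So (iii) holds if and only if $R_n\to1$ in measure.

Assume (ii). For every $M$ and every Borel set $N$,
\[
\Pr(\hQ(V)\in N)\le\Pr\big(g(V)>MJ_n(V)\big)+M|N| .
\]
Since $J_n\to\det\HH>0$ in measure, $\hQ(V)$ is diffuse. By \eqref{lusin} and \eqref{MA}, $R_n\to1$.

Assume (iii). Proposition~\ref{prop:stab} gives $\hPsi-\hPsi(0)\to\Psi$, so $\hQ\to\Q$ on $\mathcal D$. By \eqref{lusin}, $f(\hQ)\to f(\Q)$ in measure. As $R_n\to1$, we get $J_n\to\det\HH$ in measure. Proposition~\ref{prop:det} then gives $\hH\to\HH$.

\smallskip
\emph{(ii) and (iii) imply (i).} By Theorem~\ref{thm:C0}, $h_n\to0$ and $\hPsi\to\Psi$. Suppose that $nh_n^d$ is bounded along a subsequence. By dominated convergence, $b_n:=\min\{J_n,\det\HH\}^{1/d}$ tends to $(\det\HH)^{1/d}$ in $L^1_{\rm loc}(\B)$. For $\kappa\in\mathcal K$, concavity gives, on any compact subset of $\B$ and for large $n$,
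\[
\Big(\det\int\kappa\,dD^2\widehat\Theta_{n,u}\Big)^{1/d}
=\Big(\det\int\kappa(z)\hH(u+h_nz)\,dz\Big)^{1/d}
\ge\int\kappa(z)\,b_n(u+h_nz)\,dz .
\]
The right-hand side also tends to $(\det\HH)^{1/d}$ in $L^1_{\rm loc}(\B)$. By Proposition~\ref{prop:det} and \eqref{quad}, along a further subsequence, $\widehat\Theta_{n,u}\to\frac12\langle\HH(u)\,\cdot,\cdot\rangle$ for almost every $u$. By \eqref{cgf}, $\gamma_{n,u}$ then converges weakly to the nondegenerate normal law $\mathcal N(0,\HH(u))$. The number of its atoms in $B_1$ must therefore tend to infinity.

Let $N_n(x)$ be the number of observations in $B_{h_n}(x)$. We have just shown that $\hP(N_n>M)\to1$ for every $M$. On the other hand, $\int N_n(x)\,dx=|B_1|nh_n^d$ is bounded, so $|\{N_n>M\}|\le C/M$. For large $M$, this gives $\PP(N_n>M)\le1/2$ along the subsequence, contradicting (iii). \qed

\section{Uniform convergence of the Jacobians}\label{sec:C1}

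Uniform convergence requires that $\Psi_n$ be close to a quadratic function at scale $h_n$ around every point. We obtain this by descending from a fixed scale, where Proposition~\ref{prop:stab} applies, to the scale $h_n$. No rate of convergence for $\Psi_n$ is needed, which is why the tails of $\PP$ play no role. The next proposition is one step of the descent.

\begin{proposition}\label{prop:step}
There are constants $\bar\delta,\beta\in(0,1)$ and $C$, depending only on $d$, with the following property. Let $\Theta:\R^d\to\R$ be convex, and let $m,m'$ be the marginals of a finite measure concentrated on the graph of $\partial\Theta$. Assume that $|\Theta(z)-\frac12\|z\|^2|\le\delta\le\bar\delta$ on $B_3$, and that, for some $\eta>0$,
\begin{equation}\label{disc}
|m(\varphi)-\Leb(\varphi)|+|m'(\varphi)-\Leb(\varphi)|\le\eta\,\Lip(\varphi)
\end{equation}
for all Lipschitz $\varphi$ supported in $B_3$. Then there are an affine function $L$ and a positive definite matrix $A$, with $\det A=1$ and $\|A-I\|\le C\delta$, such that
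\[
\big|\Theta(z)-L(z)-\tfrac12\langle Az,z\rangle\big|\le C\big(\delta\|z\|^3+\eta^\beta\big),\qquad z\in B_{1/2}.
\]
\end{proposition}

\noindent\textbf{Proof.} For small $\bar\delta$, the open convex set $S:=\{\Theta<1/2\}$ satisfies $B_{0.9}\subset S\subset B_{1.1}$ and $\partial\Theta(\bar S)\subset B_2$. We use the following classical facts (Figalli 2017, Chapters~2 and~3). There is a unique convex solution $\phi\in C(\bar S)$ of
\[
\det D^2\phi=1\ \text{ in }S,\qquad\phi=0\ \text{ on }\partial S .
\]
It is smooth in $S$, and its derivatives on $B_{3/4}$ are bounded in terms of $d$ and their order. It satisfies Alexandrov's estimate $|\phi|\le C\operatorname{dist}(\cdot,\partial S)^{1/d}$.

By the comparison principle, $\phi-\frac12(\|z\|^2-1)$ is bounded by $\delta$ in absolute value. As a difference of two solutions, it solves a linear, uniformly elliptic equation with smooth coefficients in $B_{3/4}$. By Schauder estimates, its $C^3(B_{1/2})$ norm is at most $C\delta$. Take $A=\nabla^2\phi(0)$. By Taylor's formula, it suffices to prove that
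\begin{equation}\label{comp}
|\Theta-\tfrac12-\phi|\le C\eta^\beta\quad\text{on }S .
\end{equation}

Let $0<t\le1/2$ and $a\in\{1-t,1+t\}$. Put $\omega:=\Theta-\frac12-a\phi$ on $\bar S$, and
\[
\tilde\omega(y):=\max_{z'\in\bar S}\big\{\langle y,z'\rangle-a\phi(z')\big\}-\max_{z\in\bar S}\big\{\langle y,z\rangle-\Theta(z)+\tfrac12\big\},\qquad y\in\R^d .
\]
If $z'$ attains the first maximum and $z$ the second, then
\begin{equation}\label{sandwich}
\omega(z)\le\tilde\omega(y)\le\omega(z').
\end{equation}
The function $\tilde\omega$ is $3$-Lipschitz and bounded by a constant. Let $G_\pm:=(\pm\omega-t)_+$, extended by zero outside $S$. By Alexandrov's estimate, $G_\pm$ vanishes within distance $ct^d$ of $\partial S$. By convexity of $\phi$, it follows that $\Lip(G_\pm)\le Ct^{-d}$.

First take $a=1-t$. If $z\in S$ and $y\in\partial\Theta(z)$, then $y\in B_2$ and $z$ attains the second maximum. Let $0\le\chi\le1$ be a fixed Lipschitz function that equals one on $B_2$ and is supported in $B_3$. By \eqref{sandwich},
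\[
m(G_+)\le m'\big(\chi\,(\tilde\omega-t)_+\big).
\]
If $\tilde\omega(y)>t$, then $\omega(z')>0$, so $z'\in S$ and $y=a\nabla\phi(z')$. This change of variables has Jacobian $a^d$, so \eqref{sandwich} gives $\int(\tilde\omega-t)_+\le a^d\int G_+$. With \eqref{disc}, we obtain
\[
(1-a^d)\int G_+\le C\eta t^{-d}.
\]

Now take $a=1+t$. If $\tilde\omega(y)<-t$, every point attaining the second maximum has $\omega(z)<0$, and so lies in $S$. The convex set $\{z:y\in\partial\Theta(z)\}$ therefore meets $S$ and misses $\partial S$. Hence it is contained in $S$, and $y\in B_2$. By \eqref{sandwich},
\[
m'\big((-\tilde\omega-t)_+\big)\le m(G_-).
\]
The change of variables $y=a\nabla\phi(z')$ gives $\int(-\tilde\omega-t)_+\ge a^d\int G_-$. With \eqref{disc}, we obtain
\[
(a^d-1)\int G_-\le C\eta t^{-d}.
\]

In both cases $|a^d-1|\ge t$, so the relevant function $G$ satisfies $\int G\le C\eta t^{-d-1}$. If $\max G\ge t$, its Lipschitz bound gives $\int G\ge ct^{1+d(d+1)}$. These bounds are incompatible for $t=C'\eta^\beta$, where $\beta=1/(d^2+2d+2)$ and $C'$ is large. For this $t$,
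\[
(1+t)\phi-2t\le\Theta-\tfrac12\le(1-t)\phi+2t\quad\text{on }S,
\]
which proves \eqref{comp}. If $C'\eta^\beta>1/2$, then \eqref{comp} holds because its left-hand side is bounded. \qed

\begin{theorem}\label{thm:C1}
Let $\PP$ have a positive, locally H\"older density on $\R^d$, and let the grids be regular. With probability one, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\xi_n\to\infty$ and $\xi_n=o\big((n/\log n)^{2/d}\big)$;
\item[(ii)] for every compact $K\subset\B\setminus\{0\}$,
\[
\sup_{u\in K}\Big(\|\hQ(u)-\Q(u)\|+\|\hH(u)-\HH(u)\|\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} By Figalli's theorem, $\HH$ is continuous and positive definite on $\B\setminus\{0\}$.

\smallskip
\emph{(i) implies (ii).} Here $h_n\to0$ and $h_n/\ell_n\to\infty$. By Theorem~\ref{thm:C0} and compactness, it suffices to show that $\hH(v_n)\to\HH(u)$ whenever $v_n\to u\in\B\setminus\{0\}$. Write $q_n=q_n(v_n)$, so that $q_n\to\Q(u)$.

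By Proposition~\ref{prop:equi}(ii), $\PP_n^{q_n,h_n}\to f(\Q(u))\Leb$ vaguely, and $\PP_n(B_r(q_n))\le Cr^d$ for $h_n\le r\le1$. The last bound is trivial for $r>1$. In view of Proposition~\ref{prop:laplace} and \eqref{quad}, it remains to show that
\begin{equation}\label{goal}
D^2\Theta_{n,v_n}\to\HH(u)\Leb\quad\text{in the sense of distributions.}
\end{equation}

\emph{Step 1: rescaling.} Put $M_*:=\HH(u)^{-1/2}$ and $\Lambda:=2\max\{\|M_*\|,\|M_*^{-1}\|\}$. Consider a radius $r$, an affine function $L$, and a matrix $M$ with $(\det M)^2=f(q_n)/g(v_n)$. The \emph{error} of the triple $(r,M,L)$ is
\[
\delta:=\sup_{z\in B_3}\big|\Theta(z)-\tfrac12\|z\|^2\big|,\qquad\text{where }\ \Theta(z):=r^{-2}(\Psi_n-L)(v_n+rMz).
\]
Call the triple \emph{admissible} if $\delta\le\bar\delta$ and $\|M\|,\|M^{-1}\|\le\Lambda$.

Given an admissible triple, push $\pi_n$ forward by
\[
(v,x)\mapsto\big(M^{-1}(v-v_n)/r,\ M^{\top}(x-\nabla L)/r\big),
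\]
and divide by $g(v_n)r^d|\det M|$. The resulting measure is concentrated on the graph of $\partial\Theta$. The same operations turn $\U$ and $\PP$ into the measures with densities
\[
g(v_n+rMz)/g(v_n)\qquad\text{and}\qquad f(\nabla L+rM^{-\top}y)/f(q_n).
\]
Since $M^{\top}(q_n-\nabla L)/r\in\partial\Theta(0)\subset B_2$, we have $\|\nabla L-q_n\|\le2\Lambda r$. Let $\alpha\in(0,1)$ be a H\"older exponent of $f$ near $\Q(u)$. By Proposition~\ref{prop:equi}(ii), condition \eqref{disc} holds with
\[
\eta(r)=C\big(r^\alpha+(\ell_n/r)^{1/2}\big),\qquad h_n\le r\le r_*,
\]
for large $n$. The constants $C$ and $r_*$ depend neither on $n$ nor on the triple.

Let $A$ be the matrix given by Proposition~\ref{prop:step}. Decreasing $\bar\delta$, we may assume that $\|A^{-1/2}\|\le2$. For $\theta\le1/12$ and a suitable affine $L'$, the triple $(\theta r,MA^{-1/2},L')$ then has error at most $C_d(\theta\delta+\theta^{-2}\eta(r)^\beta)$. Fix $\theta$ with $C_d\theta\le1/2$.

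\emph{Step 2: iteration.} Let $\varepsilon>0$ be small. Let $L_0$ be the affine function tangent to $\Psi$ at $u$, and let $M_0$ be the positive multiple of $M_*$ with the prescribed determinant. By \eqref{MA}, $M_0\to M_*$. The function $\Psi$ is $C^2$ near $u$, and $\Psi_n\to\Psi$ uniformly there. We can therefore fix $r_0\le r_*$, with $r_0^{\alpha\beta}\le\varepsilon$, such that $(r_0,M_0,L_0)$ has error $\delta_0\le\varepsilon$ for large $n$.

Put $r_k=\theta^kr_0$. As long as $r_k\ge h_n$ and the triples remain admissible, Step~1 produces triples $(r_k,M_k,L_k)$ whose errors satisfy
\[
\delta_{k+1}\le\tfrac12\delta_k+C\eta(r_k)^\beta,\qquad\|M_{k+1}-M_k\|\le C\delta_k .
\]
Summing two geometric series, we get, for large $n$,
\[
\sum_{k:\,r_k\ge h_n}\eta(r_k)^\beta\le C\big(r_0^{\alpha\beta}+(\ell_n/h_n)^{\beta/2}\big)\le C\varepsilon .
\]
Hence $\sum_k\delta_k\le C\varepsilon$ and $\|M_k-M_*\|\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $n$. For small $\varepsilon$, it follows by induction that all triples with $r_k\ge h_n$ are admissible.

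Given $R\ge1$, choose $k$ with $\Lambda Rh_n\le r_k<\Lambda Rh_n/\theta$. Undoing the rescaling, we find that $\Theta_{n,v_n}-\frac12\langle\HH(u)\,\cdot,\cdot\rangle$ is within $CR^2\varepsilon$ of an affine function on $B_R$, for large $n$. As $\varepsilon$ and $R$ are arbitrary, \eqref{goal} follows.

\smallskip
\emph{(ii) implies (i).} By Theorem~\ref{thm:C0}, $h_n\to0$ and $\hPsi\to\Psi$. Fix a closed ball $K\subset\B\setminus\{0\}$ with center $v$. The function $\Psi$ is strictly convex on $K$. So there is a ball $B$ around $\Q(v)$ such that, for large $n$ and all $x\in B$, the minimum of $\hPsi-\langle x,\cdot\rangle$ over $K$ is attained in the interior. Thus $B\subset\hQ(K)$. By Proposition~\ref{prop:equi}(iii), there are $v_n\in K$ such that no observation lies within distance $c\ell_n$ of $\hQ(v_n)$.

Suppose that $h_n\le C\ell_n$ along a subsequence, on which we may assume that $v_n\to u$. By (ii), $\nabla^2\widehat\Theta_{n,v_n}(z)=\hH(v_n+h_nz)\to\HH(u)$, locally uniformly in $z$. By \eqref{cgf}, $\gamma_{n,v_n}\to\mathcal N(0,\HH(u))$ weakly. But $\gamma_{n,v_n}(B_{c/C})=0$, a contradiction. \qed

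\section{Probability contents and volumes of quantile regions}\label{sec:vol}

Beirlant et al.~(2019) compute the volume of the empirical quantile region $\hQ(B_p)$ by integrating $J_n$ over $B_p$. Theorem~\ref{thm:TV} shows when the integrand itself is consistent. In that case, probability contents and volumes converge uniformly over the images of all Borel sets.

\begin{proposition}\label{prop:vol}
Under the assumptions of Theorem~\ref{thm:TV}, let $\xi_n\to\infty$ and $\xi_n=o(n^{2/d})$. With probability one, the following hold for every $p<1$.
\begin{enumerate}
\item[(i)] $\sup_{A\subset\B}|\PP(\hQ(A))-\U(A)|\to0$.
\item[(ii)] If $f>0$ almost everywhere, then $J_n\to\det\HH$ in $L^1(B_p)$, and
\[
\sup_{A\subset B_p}\big|\,|\hQ(A)|-|\partial\Psi(A)|\,\big|\to0 .
\]
\item[(iii)] If $\PP\in\mathcal P_d$, then $\hQ\to\Q$ in $W^{1,1}_{\rm loc}(\B)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} Since $\hQ$ is injective, $\hP(\hQ(A))=\U(A)$. So (i) follows from Theorem~\ref{thm:TV}(iii).

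For (ii), recall that almost every $x\in\R^d$ belongs to $\partial\Psi(u)$ for at most one $u$. Hence, by \eqref{MA},
\begin{equation}\label{vol}
|\partial\Psi(A)|=\int_{\partial\Psi(A)}\frac{d\PP}{f}=\int_A\frac{g}{f(\Q)}=\int_A\det\HH .
\end{equation}
Also $|\hQ(A)|=\int_AJ_n$. By \eqref{usc}, $\limsup_n\int_{B_p}J_n\le|\partial\Psi(B_p)|=\int_{B_p}\det\HH$. As $J_n\to\det\HH$ in measure, Scheff\'e's lemma gives (ii).

For (iii), Figalli's theorem and \eqref{vol} show that, locally in $\B\setminus\{0\}$, $\Psi$ is a strictly convex Alexandrov solution of a Monge--Amp\`ere equation whose right-hand side is bounded away from zero and infinity. Such solutions belong to $W^{2,1}_{\rm loc}$ (De Philippis and Figalli 2013a). Since $\Delta\Psi(B_r)=O(r^{d-1})$, there is no mass at the origin, and $D^2\Psi=\HH\,\Leb$ on $\B$. Therefore $\limsup_n\int_{B_p}\tr\hH\le\int_{B_p}\tr\HH$. By Scheff\'e's lemma, the traces converge in $L^1(B_p)$. As $\|\hH\|\le\tr\hH$, the matrices $\hH$ are uniformly integrable on $B_p$, and converge to $\HH$ in $L^1(B_p)$. Finally, $\hQ$ is uniformly bounded on $B_p$ and converges almost everywhere. \qed

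\section{Conclusion}\label{sec:concl}

The consistency theorem of Beirlant et al.~(2019) needs neither the factor $\log n$ nor a density: $\xi_n\to\infty$ is the exact condition. The Jacobian requires, in addition, an upper bound on $\xi_n$. The bandwidth $\xi_n^{-1/2}$ must be large compared with the typical spacing $n^{-1/d}$ of the sample for convergence in measure, and with the largest local spacing $(\log n/n)^{1/d}$ for uniform convergence. The choice $\xi_n=n^{1/d}$, for example, meets all three conditions. We have not obtained rates of convergence, and the best choice of $\xi_n$ within these ranges remains to be determined.

\section*{Bibliography}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Beirlant, J., Buitendag, S., del Barrio, E., and Hallin, M. (2019). Center-outward quantiles and the measurement of multivariate risk. arXiv:1912.04924.

Bercu, B., Bigot, J., and Thurin, G. (2023). Monge-Kantorovich superquantiles and expected shortfalls with applications to multivariate risk measurements. arXiv:2307.01584.

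Caffarelli, L.A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Annals of Mathematics}, 131, 135--150.

Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge-Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45, 223--256.

De Philippis, G. and Figalli, A. (2013a). $W^{2,1}$ regularity for solutions of the Monge--Amp\`ere equation. \emph{Inventiones Mathematicae}, 192, 55--69.

De Philippis, G. and Figalli, A. (2013b). Second order stability for the Monge--Amp\`ere equation and strong Sobolev convergence of optimal transport maps. \emph{Analysis \& PDE}, 6, 993--1000.

del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Annals of Probability}, 47, 926--951.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Annals of Statistics}, 11, 896--904.

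Devroye, L. and Penrod, C.S. (1984). The consistency of automatic kernel density estimates. \emph{Annals of Statistics}, 12, 1231--1249.

Figalli, A. (2017). \emph{The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society, Z\"urich.

Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. \emph{Nonlinear Analysis}, 177, 413--421.

Ghosal, P. and Sen, B. (2022). Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. \emph{Annals of Statistics}, 50, 1012--1037.

Goldman, M., Huesmann, M., and Otto, F. (2021). Quantitative linearization results for the Monge--Amp\`ere equation. \emph{Communications on Pure and Applied Mathematics}, 74, 2483--2560.

Gonz\'alez-Sanz, A., Mordant, G., and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

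Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Annals of Statistics}, 49, 1139--1165.

Jabin, P.-E. and Mellet, A. (2023). H\"older and Sobolev regularity of optimal transportation potentials with rough measures. arXiv:2308.10804.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 286--295.

Lindsey, M. and Rubinstein, Y.A. (2017). Optimal transport via a Monge--Amp\`ere optimization problem. \emph{SIAM Journal on Mathematical Analysis}, 49, 3073--3124.

Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Annals of Statistics}, 52, 966--998.

McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80, 309--323.

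McCann, R.J. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 153--179.

Pooladian, A.-A. and Niles-Weed, J. (2021). Entropic estimation of optimal transport maps. arXiv:2109.12004.

Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

Segers, J. (2022). Graphical and uniform consistency of estimated optimal transport plans. arXiv:2208.02508.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer, Berlin.

Wang, Q. and Li, W. (2027). A singular Monge--Amp\`ere equation and the center-outward median. arXiv:2612.45031.

\endgroup
\end{document}
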